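# Approximating the OWA criterion with few linear constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Ordered Weighted Averaging (OWA) criterion with $K$ objectives and nonincreasing weights is usually minimized by adding continuous variables and linear constraints to an integer program. Chassein, Goerigk, Kasperski and Zieliński shrink this program by averaging the objectives in groups, at the price of an approximation ratio. This paper asks for the best ratio that any model with $m$ constraints can guarantee. For every weight vector and every $m\le K$, an explicit formula gives this ratio up to a factor polylogarithmic in $K$. Averaging in groups is optimal for several standard weights, but for others it loses a factor of $K^{1/3}$, up to logarithms. The loss is avoided by using several groupings at once. It is also shown that $\Theta(K\log\min\{K,2/\varepsilon\})$ constraints are sufficient, and in the worst case necessary, for the ratio $1+\varepsilon$.

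**Keywords:** multiobjective optimization; ordered weighted averaging; aggregation; extended formulations; approximation algorithms

## 1 Introduction

A combinatorial problem may come with $K$ linear cost functions, representing criteria or sampled scenarios. The OWA criterion [20] combines them by sorting the $K$ costs of a solution and taking a weighted sum. Nonincreasing weights express risk aversion. The resulting problem is NP-hard for most basic feasible sets [16], so it is commonly solved as a mixed integer program (MIP).

The standard formulations describe OWA by $\Theta(K^2)$ linear constraints [7, 18]. Sorting networks reduce this number to $O(K\log K)$, which is optimal for exact formulations [13, 15]. Rounding the weights as in [6] gives the ratio $1+\varepsilon$ with $O(\varepsilon^{-1}K\log K)$ constraints. All these models grow at least linearly with $K$.

Chassein, Goerigk, Kasperski and Zieliński [9], extending [8], obtained smaller models. They split the objectives into $m$ groups of size $\ell=K/m$ and keep only the group averages. This gives an approximation ratio of $\rho\ell$, where $\rho\le1$ depends on the weights. The same bound was later obtained for regrets [2]. To our knowledge it is the best general guarantee known for models of this size. For the maximum criterion, one can also fit the reduction to the cost data and obtain instance-dependent guarantees [14].

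The bound $\rho\ell$ holds for every order of the objectives, and [9] discusses how to choose a good order. We ask a different question. *Is a single grouping the best way to spend $m$ constraints? More generally, what is the best ratio that a model of a given size can guarantee?*

The answer is a small modification of the formula from [9]. Let $V(s)=(w_1+\dots+w_s)/\sqrt s$. Then
$$
\rho\ell=\sqrt\ell\,\max_{k\le m}\frac{V(k)}{V(k\ell)}.
$$
We prove that, up to a factor polylogarithmic in $K$, the best ratio of a model with $m$ constraints is
$$
\gamma=\sqrt\ell\,\max_{k\le m}\frac{V(k)}{\max_{k\ell\le s\le K}V(s)}.
$$
The upper bound uses several groupings simultaneously. The lower bound holds for every linear model, and for every reduction to $m$ fixed linear combinations of the objectives. There are weights with $\gamma\le2$ and $\rho\ell\ge K^{1/3}/2$. For the weights used in the experiments of [9], on the other hand, $\rho\ell$ cannot be improved at all.

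We also treat models with more than $K$ constraints. We give a single system of $O(K\log(2/\varepsilon))$ constraints that yields the ratio $1+\varepsilon$ for all nonincreasing weights, and we prove a matching lower bound. This is an analogue for OWA of the polyhedral approximation of the second-order cone [3].

Several of our tools come from data sketching. Summing coordinates over independent random partitions is the device behind the Count-Min sketch [12] and sparse recovery with expanders [4]. Lower bounds through the kernel of a sketch appear in [17], for additive approximation of $p$-norms. Symmetric norms were studied in [5] in the randomized model, where a sketch only has to succeed on one given vector. Our models must approximate OWA multiplicatively on all nonnegative vectors at once. The compression step in Section 4 is adapted from relative-error quantile sketches [11].

Section 2 defines the models. Section 3 treats sizes below $K$, and Section 4 treats sizes above $K$. Section 5 lists some open questions.

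## 2 Problem formulation

Let $K\ge2$ and $[K]=\{1,\dots,K\}$. Let $w_1\ge\dots\ge w_K\ge0$ be weights with sum 1. For $\mathbf a\in\mathbb R^K_+$ with sorted components $a_{(1)}\ge\dots\ge a_{(K)}$, put $\mathrm{OWA}(\mathbf a)=\sum_k w_ka_{(k)}$. We consider the problem
$$
\text{OWA }\mathcal P:\qquad \min_{\mathbf x\in\mathcal X}\mathrm{OWA}(\mathbf F(\mathbf x)),\qquad \mathbf F(\mathbf x)=(\mathbf c_1^T\mathbf x,\dots,\mathbf c_K^T\mathbf x),
$$
where $\mathcal X\subseteq\{0,1\}^n$ and all costs are nonnegative.

Let $T_k(\mathbf a)$ be the sum of the $k$ largest components of $\mathbf a$, so that $T_k/k$ is the $k$-centra criterion. With $w_{K+1}=0$, we have
$$
\mathrm{OWA}(\mathbf a)=\sum_{k\in[K]}(w_k-w_{k+1})T_k(\mathbf a).\tag{1}
$$
Hence OWA is monotone, convex and positively homogeneous. It is well known [19] that
$$
T_k(\mathbf a)=\min\Big\{kh+\sum_i e_i:\ e_i\ge a_i-h,\ e_i\ge0\text{ for all }i\Big\}.\tag{2}
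$$

Put $W(k)=w_1+\dots+w_k$ and $W(0)=0$, and interpolate linearly on $[0,K]$. The function $W$ is concave and nondecreasing. Therefore $W(s)/s$ is nonincreasing, $W(s)\ge s/K$, and $w_k\le W(k)/k$. The indicator vector of a set $S$ satisfies $\mathrm{OWA}(\mathbf 1_S)=W(|S|)$.

A *model* is a system of linear equations and inequalities in $\mathbf a\in\mathbb R^K$, continuous auxiliary variables $\mathbf y$, and a variable $t$. We require that
$$
g(\mathbf a)=\min\{t:(\mathbf a,\mathbf y,t)\text{ satisfies the system for some }\mathbf y\}
$$
exists for every $\mathbf a\ge\mathbf 0$. The *size* of the model is its number of inequalities. The model has *ratio* $\alpha$ if, after multiplying $g$ by a positive constant,
$$
\mathrm{OWA}(\mathbf a)\le g(\mathbf a)\le\alpha\,\mathrm{OWA}(\mathbf a)\qquad\text{for all }\mathbf a\ge\mathbf 0 .
$$

Substituting $\mathbf a=\mathbf F(\mathbf x)$ and minimizing $t$ over $\mathbf x\in\mathcal X$ gives a MIP with no new integer variables. Its optimal solutions are $\alpha$-approximate for OWA $\mathcal P$. A model may depend on the weights, but not on $\mathcal X$ or on the costs. We write $R(\mathbf w,m)$ for the infimum of the ratios of all models of size less than $m$.

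For $m\in[K]$ we put $\ell=K/m$, which need not be an integer, and we define
$$
V(s)=\frac{W(s)}{\sqrt s},\qquad M_k=\max_{k\ell\le s\le K}V(s),\qquad
\gamma(\mathbf w,m)=\sqrt\ell\,\max_{k\in[m]}\frac{V(k)}{M_k},\qquad
\rho=\max_{k\in[m]}\frac{W(k)}{W(k\ell)}.
$$
The maximum defining $M_k$ is attained at $k\ell$ or at an integer. We abbreviate $\gamma=\gamma(\mathbf w,m)$ and $\Lambda=\ln(4K)>2$.

For integer $\ell$, the $\ell$-Aggregation Algorithm of [9] forms the averages $\overline{\mathbf a}$ of consecutive groups of $\ell$ components, and the corresponding sums $\overline{\mathbf w}$ of weights. By [9, Lemma 3],
$$
\mathrm{OWA}_{\overline{\mathbf w}}(\overline{\mathbf a})\le\mathrm{OWA}(\mathbf a)\le\rho\ell\,\mathrm{OWA}_{\overline{\mathbf w}}(\overline{\mathbf a}).\tag{3}
$$

## 3 Models with fewer constraints than objectives

In this section we determine $R(\mathbf w,m)$, up to logarithmic factors, for all $\mathbf w$ and all $m\in[K]$.

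### 3.1 Auxiliary results

**Lemma 1.** *We have $1\le\ell W(m)\le\gamma\le\rho\ell\le\ell$. Moreover, $\gamma(\mathbf w,m')\le(m/m')\,\gamma(\mathbf w,m)$ for $m'\le m$.*

*Proof.* The term $k=m$ in the definition of $\gamma$ equals $\ell W(m)$, which is at least 1. The bound $M_k\ge V(k\ell)$ gives $\gamma\le\rho\ell$, and $\rho\le1$ because $W$ is nondecreasing.

Let $\ell'=K/m'$ and $k\in[m']$. For $k\ell\le s\le k\ell'$ we have
$$
V(k\ell')\ge \frac{W(s)}{\sqrt{k\ell'}}\ge\sqrt{\ell/\ell'}\,V(s).
$$
Hence replacing $\ell$ by $\ell'$ decreases $M_k$ by a factor of at most $\sqrt{\ell'/\ell}$. The factor $\sqrt\ell$ increases by the same factor, and the second claim follows. ∎

The next lemma says that a small model depends on only a few linear combinations of the objectives.

**Lemma 2.** *For every model of size less than $m$ there is a subspace $U\subseteq\mathbb R^K$ of dimension at most $m$ such that $g(\mathbf a)=g(\mathbf b)$ whenever $\mathbf a,\mathbf b\ge\mathbf 0$ and $\mathbf a-\mathbf b\perp U$.*

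*Proof.* Let $L$ be the solution space of the homogeneous versions of the equations of the model. Every $\mathbf a\ge\mathbf 0$ extends to a solution of the model, so $L$ projects onto the whole $\mathbf a$-space $\mathbb R^K$.

Let $L_0\subseteq L$ be the subspace on which $t$ and the linear parts of all inequalities vanish. It has codimension at most $m$ in $L$, so its projection $N$ has codimension at most $m$ in $\mathbb R^K$. Adding an element of $L_0$ to a solution preserves both feasibility and $t$. Thus we can take $U=N^\perp$. ∎

We also need a result of Cohen, Lee, Musco, Musco, Peng and Sidford.

**Lemma 3** ([10, Lemma 1]). *Let $A$ be a real matrix with $K$ rows and at most $m$ columns, and let $\tau>0$. There is a diagonal matrix $D$ with diagonal entries in $[0,1]$, at most $m/\tau$ of them different from 1, such that the orthogonal projection $P$ onto the column space of $DA$ satisfies $P_{ii}\le\tau$ for all $i$.*

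### 3.2 Aggregation algorithm

A single grouping cannot distinguish a cost concentrated in one objective from the same cost spread over its group. With several independent groupings, a concentrated cost is visible in all of them. A spread cost can look concentrated in only a few. Within a fixed budget, more groupings mean larger groups, and the parameter $\gamma$ results from balancing these two effects.

The **Multi-Aggregation Algorithm** performs the following steps for each $k\in\{1,2,4,\dots\}\cap[m]$.

1. Choose $s\in[k\ell,K]$ with $V(s)=M_k$. Put $\theta=\sqrt{s/(k\ell)}$, $H=\lceil\theta\rceil$ and $\nu=\lceil m/\theta\rceil$.
2. Form $H$ partitions of $[K]$ into $\nu$ possibly empty groups. In each partition, every objective chooses its group uniformly at random, and all choices are independent.
3. Let $\mathbf z^k(\mathbf a)\in\mathbb R^{H\nu}$ list the sums of the components of $\mathbf a$ over all these groups. Put $g_k(\mathbf a)=T_{kH}(\mathbf z^k(\mathbf a))/H$.

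It then minimizes $g(\mathbf F(\mathbf x))$ over $\mathcal X$, where
$$
g(\mathbf a)=\frac{W(m)}m\sum_{i\in[K]}a_i+\sum_{k\in\{1,2,4,\dots\}\cap[m]}\frac{W(k)}k\,g_k(\mathbf a).\tag{4}
$$

Since $1\le\theta\le\sqrt{m/k}$, we have
$$
\nu\ge k,\qquad H\nu\le4m,\qquad kH/\nu\le2k\theta^2/m\le2.\tag{5}
$$
So each $g_k$ is a multiple of a $kH$-centra criterion on at most $4m$ aggregated objectives. By (2), the function $g$ has a model of size at most $8m(\log_2m+1)\le12\Lambda m$. The aggregated cost vectors are computed in advance, and the original objectives do not appear in the MIP.

**Theorem 4.** *With probability at least $1-1/K$, the function (4) satisfies*
$$
\mathrm{OWA}(\mathbf a)\le g(\mathbf a)\le12\Lambda^2\gamma\cdot\mathrm{OWA}(\mathbf a)\qquad\text{for all }\mathbf a\ge\mathbf 0 .
$$

Thus one successful choice of the partitions serves all feasible sets and all costs.

*Proof.* In each partition, the $k$ largest components of $\mathbf a$ are covered by $k$ groups. Hence $g_k(\mathbf a)\ge T_k(\mathbf a)$. The ranks $k,\dots,2k-1$ contribute at most $w_kT_k(\mathbf a)\le\frac{W(k)}k g_k(\mathbf a)$ to $\mathrm{OWA}(\mathbf a)$. The ranks above $m$ contribute at most the first term of (4). This proves the left inequality.

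For the right inequality, fix $k$. A sum $X$ of independent Bernoulli variables satisfies $\mathbb Ee^X\le e^{2\mathbb EX}$, and therefore
$$
\Pr[X\ge2\mathbb EX+u]\le e^{-u}.\tag{6}
$$

Fix a set $S\subseteq[K]$ of size $\sigma\ge1$ and a set $J$ of $kH$ of the $H\nu$ group labels. Let $X$ be the sum of the components of $\mathbf z^k(\mathbf 1_S)$ indexed by $J$. It is a sum of $\sigma H$ independent Bernoulli variables, and $\mathbb EX=\sigma kH/\nu\le2\sigma$ by (5). For each $\sigma$ there are at most $(4K)^{\sigma+kH}$ pairs $(S,J)$. Apply (6) with $u=\Lambda(\sigma+kH+3)$. Except with probability $Ke^{-3\Lambda}$, all pairs satisfy
$$
X\le4\sigma+\Lambda(\sigma+kH+3)\le4\Lambda(\sigma+kH).
$$

Each group has expected size $K/\nu\le\ell\theta$. By (6) with $u=3\Lambda$, except with probability $4me^{-3\Lambda}$, all groups have size at most $2\ell\theta+3\Lambda\le4\Lambda\ell\theta$.

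Summed over all $k$, these failure probabilities are less than $1/K$. Assume that no failure occurs. The components of $\mathbf z^k(\mathbf 1_S)$ sum to $H\sigma$, so altogether
$$
g_k(\mathbf 1_S)\le\min\{\sigma,\ 4\Lambda(\sigma/\theta+k),\ 4\Lambda k\ell\theta\}\qquad\text{for all }S.\tag{7}
$$
The choice of $s$ and $\theta$ gives
$$
\frac{W(k)\,\ell\theta}{W(s)}=\sqrt\ell\,\frac{V(k)}{V(s)}\le\gamma.\tag{8}
$$

We claim that $\frac{W(k)}kg_k(\mathbf 1_S)\le8\Lambda\gamma W(\sigma)$. There are three cases, one for each bound in (7).

- If $\sigma\le k$, the left side is at most $\sigma W(k)/k\le W(\sigma)$.
- If $k<\sigma\le s$, then $\sigma/(k\theta)=\ell\theta\sigma/s\le\ell\theta\,W(\sigma)/W(s)$. By (8), the left side is at most $4\Lambda(\gamma W(\sigma)+W(k))\le8\Lambda\gamma W(\sigma)$.
- If $\sigma>s$, then by (8) the left side is at most $4\Lambda\gamma W(s)\le4\Lambda\gamma W(\sigma)$.

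The first term of (4) at $\mathbf 1_S$ equals $\sigma W(m)/m\le\ell W(m)W(\sigma)\le\gamma W(\sigma)$. Consequently
$$
g(\mathbf 1_S)\le\big(1+8\Lambda(\log_2m+1)\big)\gamma W(\sigma)\le12\Lambda^2\gamma W(\sigma).
$$

Finally, any $\mathbf a\ge\mathbf 0$ can be written as $\sum_\sigma\delta_\sigma\mathbf 1_{S_\sigma}$, where $S_\sigma$ indexes its $\sigma$ largest components and $\delta_\sigma\ge0$. Then $\mathrm{OWA}(\mathbf a)=\sum_\sigma\delta_\sigma W(\sigma)$. Since $g$ is subadditive and positively homogeneous, the bound extends to $\mathbf a$. ∎

### 3.3 Lower bound

We now show that any $m$ linear combinations of the objectives must confuse a good solution with a bad one.

**Theorem 5.** *Let $U\subseteq\mathbb R^K$ be a subspace of dimension at most $m$. Suppose that $\mathrm{OWA}(\mathbf b)\le\alpha\,\mathrm{OWA}(\mathbf a)$ whenever $\mathbf a,\mathbf b\ge\mathbf 0$ and $\mathbf a-\mathbf b\perp U$. Then*
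$$
\alpha\ge\ell W(m)\qquad\text{and}\qquad\alpha\ge\frac{\gamma}{10\Lambda}.
$$

*Proof.* The polyhedron $\{\mathbf b\ge\mathbf 0:\mathbf b-\mathbf 1\perp U\}$ contains $\mathbf 1$. It is bounded, because $\mathrm{OWA}(\mathbf b)\le\alpha$ on it. A vertex $\mathbf b$ maximizing $\sum_ib_i$ has at most $m$ positive components, and their sum is at least $K$. Chebyshev's sum inequality, applied to the $m$ largest components, gives $\alpha\ge\mathrm{OWA}(\mathbf b)\ge KW(m)/m=\ell W(m)$.

If $\ell<2$, the second bound follows from $\gamma\le\ell$. So let $\ell\ge2$, and put $\tau=2/\ell$. Apply Lemma 3 to a matrix $A$ whose columns span $U$. The set $G=\{i:D_{ii}=1\}$ has at least $K/2$ elements.

Fix $k\in[m]$ and put $\pi=k/|G|$, so that $\pi\le\tau\le1$. Let $S$ contain each element of $G$ independently with probability $\pi$. Define
$$
\boldsymbol\xi=\mathbf 1_S-\pi\mathbf 1_G,\qquad \mathbf v=DP\boldsymbol\xi,\qquad
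\mathbf a=\pi\mathbf 1_G+\mathbf v^+,\qquad \mathbf b=\mathbf 1_S+\mathbf v^-,
$$
where $\mathbf v=\mathbf v^+-\mathbf v^-$ is the decomposition into positive and negative parts. Since $PDA=DA$ and $D\boldsymbol\xi=\boldsymbol\xi$, we have $A^T\mathbf v=A^T\boldsymbol\xi$. Thus $\mathbf b-\mathbf a=\boldsymbol\xi-\mathbf v$ is orthogonal to $U$, and
$$
\mathbb E\,\mathrm{OWA}(\mathbf b)\le\alpha\,\mathbb E\,\mathrm{OWA}(\mathbf a).\tag{9}
$$

We first bound the left side. The variable $|S|$ has mean $k$ and variance at most $k$, so $\mathbb E(k-|S|)^+=\frac12\mathbb E\big||S|-k\big|\le k/2$. Concavity of $W$ yields
$$
\mathbb E\,\mathrm{OWA}(\mathbf b)\ge\mathbb E\,W(|S|)\ge\frac{W(k)}k\,\mathbb E\min\{|S|,k\}\ge\frac{W(k)}2.\tag{10}
$$

For the right side we estimate $\mathbf v$ in two norms. The components of $\boldsymbol\xi$ are independent and centered, so
$$
\mathbb E\|\mathbf v\|_2^2\le\mathbb E\|P\boldsymbol\xi\|_2^2\le\pi\sum_{i\in G}P_{ii}\le2k/\ell.
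$$
Next, $|P_{ji}|\le\sqrt{P_{jj}P_{ii}}\le\tau$ and $\sum_iP_{ji}^2=P_{jj}\le\tau$. Hence $v_j/\tau$ is a sum of independent centered variables bounded by 1 in absolute value, with total variance at most $\pi/\tau\le1$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\mathbb Ee^{v_j/\tau}\le e$. By Jensen's inequality,
$$
\mathbb E\|\mathbf v^+\|_\infty\le\tau\ln(1+eK)\le2\Lambda/\ell .
$$

Let $s_0=\lceil k\ell\rceil$. The definition of $M_k$ gives $W(s_0)\le M_k\sqrt{2k\ell}$. For $i>s_0$ it gives $w_i\le W(i)/i\le M_k/\sqrt i$, so $\sum_{i>s_0}w_i^2\le M_k^2\Lambda$. Also $M_k\ge V(K)=K^{-1/2}$, which implies $\pi\le2k/K\le2M_k\sqrt{k/\ell}$.

Split $\mathrm{OWA}(\mathbf v^+)$ at rank $s_0$ and apply the Cauchy–Schwarz inequality to the second part. We obtain
$$
\begin{aligned}
\mathbb E\,\mathrm{OWA}(\mathbf a)
&\le\pi+W(s_0)\,\mathbb E\|\mathbf v^+\|_\infty+M_k\sqrt\Lambda\;\mathbb E\|\mathbf v\|_2\\
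&\le M_k\sqrt{k/\ell}\,\big(2+2\sqrt2\,\Lambda+\sqrt{2\Lambda}\big)\le5\Lambda M_k\sqrt{k/\ell}.
\end{aligned}
$$
Together with (9) and (10), this gives $\alpha\ge\sqrt\ell\,V(k)/(10\Lambda M_k)$. It remains to maximize over $k$. ∎

A pair $\mathbf a,\mathbf b$ is realized by a problem with two variables, the constraint $x_1+x_2=1$, and cost columns $\mathbf a$ and $\mathbf b$. Theorem 5 therefore limits every method that sees only $m$ fixed linear combinations of the objectives. Negative coefficients and nonlinear criteria for the reduced problem do not help.

We can now state the main result.

**Theorem 6.** *For all nonincreasing weights $\mathbf w$ and all $m\in[K]$,*
$$
\max\Big\{\ell W(m),\ \frac{\gamma(\mathbf w,m)}{10\Lambda}\Big\}\le R(\mathbf w,m)\le O(\Lambda^3)\,\gamma(\mathbf w,m).
$$

*Proof.* The lower bound follows from Lemma 2 and Theorem 5.

If $m\le24\Lambda$, use the model $t=\sum_ia_i$ of size 0. Its ratio is $w_1K=\gamma(\mathbf w,1)$, which is at most $24\Lambda\gamma$ by Lemma 1.

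Otherwise apply Theorem 4 with $m'=\lfloor m/(24\Lambda)\rfloor$ in place of $m$. The size is at most $12\Lambda m'<m$. By Lemma 1, the ratio is at most $12\Lambda^2\cdot48\Lambda\gamma$. ∎

### 3.4 Comparison with a single grouping

Assume that $\ell$ is an integer. The bound $\rho\ell$ is attained by the $\ell$-Aggregation Algorithm. Indeed, take the vector with ones on $k$ whole groups, and the vector with a single entry $\ell$ in each of these groups. They have the same group averages, and their OWA values are $W(k\ell)$ and $\ell W(k)$. Table 1 compares $\rho\ell$ with $\gamma$.

*Table 1. The two guarantees for four families of weights.*

| Criterion | $W(k)$ for $k\ge1$ | $\rho\ell$ | $\gamma$ |
|---|---|---|---|
| maximum | $1$ | $\ell$ | $=\rho\ell$ |
| $p$-centra | $\min\{k/p,1\}$ | $\min\{\ell,K/p\}$ | $=\rho\ell$ |
| exponential, $0<\beta<1$ | $\frac{1-\beta^{k/K}}{1-\beta}$ | $\ell\,\frac{1-\beta^{1/\ell}}{1-\beta}$ | $=\rho\ell$ |
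| $\lambda\cdot\text{maximum}+(1-\lambda)\cdot\text{average}$ | $\lambda+(1-\lambda)k/K$ | $\ge\frac12\min\{\ell,\lambda K\}$ | $\le1+\lambda K/\sqrt m$ |

In the first three rows, $W(k)/W(k\ell)$ is nondecreasing in $k$. For the exponential weights it equals $1/(1+u+\dots+u^{\ell-1})$ with $u=\beta^{k/K}$. Hence $\rho\ell=\ell W(m)$ in these rows, and Theorem 6 shows that no model of size less than $m$ has a ratio below $\rho\ell$. The second and third rows are the weights tested in [9].

In the last row, the bound on $\rho\ell$ is obtained at $k=1$. The bound on $\gamma$ follows from $M_k\ge K^{-1/2}$ and from $V(k)\le\lambda+\sqrt m/K$ for $k\le m$.

**Theorem 7.** *We always have $\rho\ell\le K^{1/3}\gamma$. If $K$ is a cube and $m=K^{2/3}$, there are weights for which $\rho\ell\ge K^{1/3}/2$ while $R(\mathbf w,m)=O(\log^3K)$.*

*Proof.* Since $W(s)/s$ is nonincreasing, $M_k\le\sqrt{K/(k\ell)}\,V(k\ell)\le\sqrt m\,V(k\ell)$. So $\rho\ell\le\sqrt m\,\gamma$. By Lemma 1, also $\rho\ell\le\ell\gamma$. The first claim follows from $\min\{\ell,\sqrt m\}\le(\ell m)^{1/3}$.

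For the second claim, take $\lambda=K^{-2/3}$ in the last row of Table 1. Then $\rho\ell\ge K^{1/3}/2$ and $\gamma\le2$, and Theorem 6 applies. ∎

## 4 Models of linear size

In this section we allow a constant number of constraints per objective and ask how close to 1 the ratio can be. Averaging fixed pairs of objectives may lose a factor of 2. The loss becomes small if the model sorts short blocks before pairing, and leaves the largest values of each block unpaired.

### 4.1 Auxiliary results

For vectors of equal length, write $\mathbf u\preceq\mathbf v$ if $T_k(\mathbf u)\le T_k(\mathbf v)$ for all $k$. This relation is preserved under concatenation. Indeed, $T_k(\mathbf u,\mathbf u')$ is the maximum of $T_j(\mathbf u)+T_{k-j}(\mathbf u')$ over $j$.

The following lemma is a form of Goemans's construction [13].

**Lemma 8.** *There is a system of $O(N\log2N)$ linear constraints, with input $\mathbf u\in\mathbb R^N_+$ and output $y_1\ge\dots\ge y_N\ge0$, such that the sorted input is a feasible output and every feasible output satisfies $\mathbf u\preceq\mathbf y$.*

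*Proof.* Take a sorting network with $O(N\log N)$ comparators [1]. For a comparator with inputs $p,q$ and outputs $p',q'$, impose
$$
p'+q'=p+q,\qquad p'\ge p,\qquad p'\ge q.
$$
Require the final output to be sorted and nonnegative. Running the network on $\mathbf u$ gives a feasible solution. In any feasible solution, $(p,q)$ is a convex combination of $(p',q')$ and $(q',p')$. Since $T_k$ is convex and symmetric, no comparator decreases it. ∎

**Lemma 9.** *There is a system of $O(B\log2B)$ linear constraints, with input $\mathbf u\in\mathbb R^{3B}_+$ and outputs $\mathbf u',\mathbf u''\in\mathbb R^B_+$, such that:*

*(a) for every input, some solution satisfies $(\mathbf u',\mathbf u'',\mathbf u'')\preceq\mathbf u$;*

*(b) every solution satisfies $\mathbf u\preceq(1+\frac1{2B})(\mathbf u',\mathbf u'',\mathbf u'')$.*

*Proof.* Apply Lemma 8 to $\mathbf u$. For $j\in[B]$, put $u'_j=y_j$ and $u''_j=(y_{B+2j-1}+y_{B+2j})/2$. Let $\overline{\mathbf y}=(\mathbf u',\mathbf u'',\mathbf u'')$.

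Then $T_k(\overline{\mathbf y})=T_k(\mathbf y)$ unless $k=B+2j-1$ for some $j\in[B]$. In that case $k-1\ge B$, and
$$
0\le T_k(\mathbf y)-T_k(\overline{\mathbf y})=\frac{y_k-y_{k+1}}2\le\frac{T_{k-1}(\mathbf y)}{2(k-1)}=\frac{T_{k-1}(\overline{\mathbf y})}{2(k-1)}\le\frac{T_k(\overline{\mathbf y})}{2B}.
$$
Both claims now follow from Lemma 8. ∎

### 4.2 Aggregation inside the model

**Theorem 10.** *For every $\varepsilon\in(0,1]$ there is a system with input $\mathbf a\in\mathbb R_+^K$, outputs $t_1,\dots,t_K$, and $O(K\log\min\{K,2/\varepsilon\})$ variables and linear constraints, such that:*

*(a) for every input, some solution satisfies $t_k\le T_k(\mathbf a)$ for all $k$;*

*(b) every solution satisfies $T_k(\mathbf a)\le(1+\varepsilon)t_k$ for all $k$.*

*For any nonincreasing weights, adding the equation $t=\sum_k(w_k-w_{k+1})t_k$ gives a model of ratio $1+\varepsilon$.*

*Proof.* The last statement follows from (a), (b) and (1). Lemma 8 with $t_k=y_1+\dots+y_k$ gives an exact system of size $O(K\log K)$. It therefore suffices to achieve size $O(K\log(2/\varepsilon))$.

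Put $\eta=\varepsilon/4$ and $\mathcal K=\{\lceil(1+\eta)^j\rceil:j\ge0\}\cap[K]$. Then $|\mathcal K|=O(\varepsilon^{-1}\log K)$. Let $d=\lceil\log_{3/2}|\mathcal K|\rceil$ and $B_i=3^i\lceil1/\eta\rceil$.

The number $N=9^dB_0$ is $O((\varepsilon^{-1}\log K)^7)$. If $K<N$, then $\log K=O(\log(2/\varepsilon))$, and the exact system is small enough. Otherwise, pad $\mathbf a$ with zeros to a length $K'\le2K$ divisible by $N$.

We maintain lists of variables, and each list has a multiplicity. Initially there is one list, $\mathbf a$, with multiplicity 1. In round $i=0,\dots,d-1$, cut every list into blocks of length $3B_i$ and apply Lemma 9 to each block. Each list is replaced by two new lists. The outputs $\mathbf u'$ of its blocks form a list with the same multiplicity, and the outputs $\mathbf u''$ form a list with twice that multiplicity.

Before round $i$ there are $2^i$ lists of length $K'/3^i$, and this length is divisible by $3B_i$. The total number of variables and constraints in all rounds is
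$$
\sum_{i<d}(2/3)^iK'\cdot O(\log 2B_i)=O(K\log(2/\varepsilon)).
$$

Let $\widehat{\mathbf a}\in\mathbb R_+^{K'}$ consist of the final variables, each repeated according to its multiplicity. By Lemma 9 and concatenation, some solution satisfies $\widehat{\mathbf a}\preceq\mathbf a$. Every solution satisfies $\mathbf a\preceq e^\eta\,\widehat{\mathbf a}$, because $\sum_i1/(2B_i)\le\eta$.

At most $(2/3)^dK'\le K'/|\mathcal K|$ distinct variables remain. For each $k\in\mathcal K$, impose $t_k\ge T_k(\widehat{\mathbf a})$ by means of (2). Here we use one slack variable per distinct variable, weighted by its multiplicity. This takes $O(K)$ variables and constraints in total. For $k\notin\mathcal K$, impose $t_k=t_{k-1}$.

Claim (a) is now immediate. For (b), let $k'$ be the largest element of $\mathcal K$ not exceeding $k$. Then $k\le(1+\eta)k'$, so
$$
T_k(\mathbf a)\le(1+\eta)T_{k'}(\mathbf a)\le e^{2\eta}t_k\le(1+\varepsilon)t_k .\qquad∎
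$$

Applying Theorem 10 to the aggregated objectives in (3) gives the ratio $(1+\varepsilon)\rho\ell$ with $O(m\log(2/\varepsilon))$ constraints. For the first three rows of Table 1, this matches the lower bound of Theorem 6 up to the factor $1+\varepsilon$ in the ratio and a constant factor in the size, for each fixed $\varepsilon$.

### 4.3 Lower bound

The next proof adapts the face-counting argument of [13] to approximate models.

**Theorem 11.** *Suppose that $w_k-w_{k+1}\ge c/K^2$ for all $k<K$, where $c>0$. Let $q$ be an integer with $4\le q\le K/2$ and $64\varepsilon q^2\le c$. Then every model of ratio $1+\varepsilon$ has size at least $\frac K4\log_2\frac q4$.*

*Proof.* Scale the model so that $g\le\mathrm{OWA}\le(1+\varepsilon)g$, and let $r$ be its size.

Put $K_1=\lceil K/2\rceil$. We use $q^{K_1}$ test vectors, whose first $K_1$ components range over $[q]$. The remaining components are fixed. They take the values $\frac32,\frac52,\dots,q-\frac12$, each at least $K/(4q)$ times. For each test vector, choose an optimal solution of the model and record which inequalities are tight.

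Suppose that $\mathbf a$ and $\mathbf b$ have the same record, and let $\mathbf z=(\mathbf a+\mathbf b)/2$. The average of the two chosen solutions is feasible for $\mathbf z$ and has the same tight inequalities. It therefore satisfies complementary slackness with an optimal dual solution for $\mathbf a$. Dual feasibility does not depend on the input, so $g(\mathbf z)=(g(\mathbf a)+g(\mathbf b))/2$. Thus
$$
\Delta:=\tfrac12\big(\mathrm{OWA}(\mathbf a)+\mathrm{OWA}(\mathbf b)\big)-\mathrm{OWA}(\mathbf z)\le\varepsilon g(\mathbf z)\le\varepsilon q .
$$

On the other hand, $\sum_{k<K}T_k(\mathbf a)=\sum_{i<j}\max\{a_i,a_j\}$. By (1), OWA is therefore the sum of $\frac c{K^2}\sum_{i<j}\max\{a_i,a_j\}$ and a convex function.

If $a_i\ne b_i$, then at least $K/(4q)$ fixed components $j$ have a value between $a_i$ and $b_i$. For each of them, the differences $a_i-a_j$ and $b_i-b_j$ have opposite signs and absolute values at least $\frac12$. The pair $\{i,j\}$ thus contributes at least $c/(4K^2)$ to $\Delta$. If $\mathbf a$ and $\mathbf b$ differed in more than $K_1/2$ components, we would get
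$$
\Delta>\frac K4\cdot\frac K{4q}\cdot\frac c{4K^2}=\frac c{64q}\ge\varepsilon q,
$$
a contradiction.

Hence each record is shared by at most $2^{K_1}q^{K_1/2}$ test vectors. There are at most $2^r$ records, so $2^r\ge(q/4)^{K_1/2}$. ∎

The weights $w_k=2(K-k+1)/(K(K+1))$ satisfy the assumption with $c=1$. The exponential weights of Table 1 satisfy it with $c=\beta\ln^2\beta$.

Take $c=1$ and $q=\lfloor\min\{K/2,\,1/(8\sqrt\varepsilon)\}\rfloor$. If $q\ge8$, Theorem 11 matches Theorem 10. If $q<8$, then $\min\{K,2/\varepsilon\}$ is bounded, and Theorem 6 shows that the maximum criterion needs size at least $K/2-1$. So for $\varepsilon\in(0,1]$, the worst-case size needed for the ratio $1+\varepsilon$ is $\Theta(K\log\min\{K,2/\varepsilon\})$.

## 5 Conclusions

We have studied how the size of a linear model of the OWA criterion limits its approximation ratio. Below $K$ constraints, the best ratio is $\gamma(\mathbf w,m)$ up to logarithmic factors, for every nonincreasing weight vector. The aggregation of [9] is optimal for the maximum, $p$-centra and exponential weights. For other weights, several simultaneous groupings improve on it by a factor of up to $K^{1/3}$, again ignoring logarithms. Above $K$ constraints, the best worst-case error decreases exponentially in the number of constraints per objective, until an exact model becomes available.

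Some questions remain open. The bounds of Theorem 6 differ by a factor of $O(\log^4K)$. The partitions in Theorem 4 are random, and an explicit construction would be preferable. The criterion (4) is a sum of several $p$-centra criteria and a linear term, and we do not know whether a single OWA criterion on the aggregated objectives can achieve the same guarantee. Finally, the results are asymptotic and no computational tests were performed. An implementation of Section 4 would use smaller sorting networks than those of [1], such as Batcher's, which gives size $O(K\log^2(2/\varepsilon))$.
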